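# A short proof of the mixing property for a smoothed sieve bootstrap in time series

Claude

*Autonomous unpublished manuscript*

We consider the smoothed autoregressive sieve bootstrap for a stationary linear process. Bickel and Bühlmann (1999) proved that, with probability tending to one, the bootstrap process is $\nu$-mixing: its covariances decay at a prescribed rate over classes of functions with small average oscillation.

We give a short, self-contained proof, based on the observation that a kernel estimate computed from residuals is close in $L_1$ to a mixture of translates of the true innovation density. The argument covers all bounded measurable functions and yields a faster rate. If the autoregressive coefficients are $O(j^{-\beta})$ with $\beta>4$, it shows that the bootstrap process is strong-mixing, uniformly in the sample size.

*Keywords:* AR($\infty$); ARMA; autoregressive approximation; kernel density estimate; linear process; $\nu$-mixing; smooth bootstrap; strong-mixing

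## 1. Introduction

The sieve bootstrap of Kreiss (1992) and Bühlmann (1997) resamples a time series from a fitted autoregression whose order grows with the sample size. Its natural setting is a linear process

$$X_t-\mu_X=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\qquad \psi_0=1,\quad \sum_{j=0}^\infty|\psi_j|<\infty, \tag{1.1}$$

with i.i.d. innovations of mean zero, which can be inverted as

$$\sum_{j=0}^\infty\phi_j(X_{t-j}-\mu_X)=\varepsilon_t,\qquad \phi_0=1,\quad \sum_{j=0}^\infty|\phi_j|<\infty. \tag{1.2}$$

Limit theory for non-smooth statistics calls for bounds on the dependence of the bootstrap process which do not deteriorate with the sample size. Bickel and Bühlmann (1999), henceforth BB, introduced a smoothed sieve bootstrap and the notion of $\nu$-mixing for this purpose. Their main result, Theorem 3.2, is a polynomial bound for the bootstrap $\nu$-mixing coefficients, and their Theorem 3.4 is its geometric counterpart.

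For large lags, the proof in BB invokes the mixing theorem of Gorodetskii (1977). For small lags it compares the joint laws of the bootstrap and the true process, using Berry's smoothing lemma, multivariate Fourier inversion and estimates for infinite products of characteristic functions. It also relies on Baxter's inequality and on almost sure bounds for fitted coefficients due to Hannan and Kavalieris (1986) and Bühlmann (1995).

We know of no other proof. Short coupling arguments are available for the related notion of weak dependence of Doukhan and Louhichi (1999); see Doukhan and Neumann (2008), who treat Lipschitz functions and autoregressions of fixed order. Franke *et al.* (2002) prove absolute regularity for a nonparametric autoregressive bootstrap, again of fixed order. Whether the smoothed sieve bootstrap is strong-mixing was left open in BB, and the question is recorded again in Doukhan and Neumann (2008, Remark 3).

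In this paper we replace the comparison of joint laws by one inequality for the one-dimensional density of the bootstrap innovations. None of the tools listed above is needed, nor is any mixing property of the true process. Apart from elementary facts, we use only Parseval's identity and the Azuma–Hoeffding inequality. We obtain both mixing theorems of BB under their original assumptions, and strong-mixing when $|\phi_j|=O(j^{-\beta})$ with $\beta>4$. The applications to central limit theorems in Section 4 of BB are not revisited.

## 2. The smoothed sieve bootstrap

Let $X_1,\dots,X_n$ be observed, with sample mean $\bar X$. Choose an order $p=p(n)$, a bandwidth $h=h(n)$ and a probability density $K$. Put $N=n-p$ and $K_h(x)=h^{-1}K(x/h)$. The scheme of BB has three steps.

(1) Let $\hat R(j)=n^{-1}\sum_{t=1}^{n-|j|}(X_t-\bar X)(X_{t+|j|}-\bar X)$ and $\hat\Gamma=(\hat R(i-j))_{i,j=0}^p$. The Yule–Walker estimate $\hat\phi=(\hat\phi_0,\dots,\hat\phi_p)'$ is defined by $\hat\phi_0=1$ and $(\hat\Gamma\hat\phi)_i=0$ for $1\le i\le p$. We set $\hat\phi_j=0$ for $j>p$. The residuals are

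$$\hat\varepsilon_t=\sum_{j=0}^p\hat\phi_j(X_{t-j}-\bar X),\qquad p<t\le n.$$

(2) Let $\hat f(x)=N^{-1}\sum_{t=p+1}^nK_h(x-\hat\varepsilon_t)$. Draw $\{\varepsilon_t^*\}_{t\in\mathbb Z}$ independently from the translate of $\hat f$ which has mean zero.

(3) With $\hat\Phi(z)=\sum_j\hat\phi_jz^j$ and $1/\hat\Phi(z)=\sum_j\hat\psi_jz^j$, put

$$X_t^*-\bar X=\sum_{j=0}^\infty\hat\psi_j\varepsilon^*_{t-j},\qquad\text{so that}\qquad\sum_{j=0}^p\hat\phi_j(X^*_{t-j}-\bar X)=\varepsilon_t^*. \tag{2.1}$$

The symbols $\mathbb P^*$, $E^*$ and $\operatorname{cov}^*$ refer to the conditional law given the data. A statement holds *with high probability* (w.h.p.) if it holds on data events whose probability tends to one as $n\to\infty$. The letter $C$ denotes a finite, non-random constant which may change from line to line. It never depends on $n$ or on the variables over which an inequality is asserted.

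The following special case of Theorem 3.2 below illustrates our results.

**Corollary 2.1.** *Let $\{X_t\}$ be a causal and invertible ARMA process whose i.i.d. innovations have four moments and a density of bounded variation. Let $K$ be the standard normal density, $p/\log n\to c_p\in(0,\infty)$, $h\to0$ and $h^{-1}=O(n^{1/2})$. Then there is a $\rho<1$ such that w.h.p. the strong-mixing coefficients of $\{X_t^*\}$ satisfy $\alpha^*(k)\le C\rho^k$ for all $k\in\mathbb N$.*

## 3. Mixing property of the bootstrap process

### 3.1. Notions of mixing

For $k,d\in\mathbb N$ define

$$\alpha^*(k;d)=\tfrac14\sup|\operatorname{cov}^*(Z,g(X_k^*,\dots,X^*_{k+d-1}))|.$$

Here $Z$ ranges over all $\sigma(X_t^*;t\le0)$-measurable variables with $|Z|\le1$, and $g$ over all Borel functions with $|g|\le1$. The strong-mixing coefficient $\alpha^*(k)$ is the supremum of $|\mathbb P^*[A\cap B]-\mathbb P^*[A]\mathbb P^*[B]|$ over $A\in\sigma(X_t^*;t\le0)$ and $B\in\sigma(X_t^*;t\ge k)$. Approximating $B$ by finite-dimensional events and using the variables $2\cdot1_A-1$ and $2\cdot1_B-1$, we see that $\alpha^*(k)\le\sup_d\alpha^*(k;d)$.

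BB work with uniformly bounded classes of Borel functions $g:\mathbb R^d\to\mathbb R$ which satisfy

$$\sup_{\mathbf y\in\mathbb R^d}\int\omega_g(\mathbf x+\mathbf y,\delta)\,dQ(\mathbf x)\le C\|g\|_\infty\delta^\lambda,\qquad0<\delta<1. \tag{3.1}$$

Here $\lambda>0$, $Q$ is a probability measure, and $\omega_g(\mathbf x,\delta)$ is the oscillation of $g$ on the closed ball with centre $\mathbf x$ and radius $\delta$. For two such classes their coefficient is

$$\nu^*(k;\mathcal C^{d_1},\mathcal D^{d_2})=\sup_{g_1\in\mathcal C^{d_1},\,g_2\in\mathcal D^{d_2}}\frac{|\operatorname{cov}^*(g_1(X^*_{-d_1+1},\dots,X_0^*),g_2(X_k^*,\dots,X^*_{k+d_2-1}))|}{4\|g_1\|_\infty\|g_2\|_\infty},$$

with $0/0=0$. Whatever the classes are,

$$\nu^*(k;\mathcal C^{d_1},\mathcal D^{d_2})\le\alpha^*(k;d_2). \tag{3.2}$$

### 3.2. Assumptions and main results

The hypotheses of Theorem 3.2 of BB are as follows.

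- **(A1)** The process satisfies (1.1) and (1.2), $\Phi(z)=\sum_j\phi_jz^j$ is bounded away from zero on $|z|\le1$, and $|\phi_j|=O(j^{-\beta})$ with $\beta\ge2$.
- **(A2)** $E|\varepsilon_t|^s<\infty$ for some $s\ge4$, and $\varepsilon_t$ has a density $f$ with $\int|f(x+c)-f(x)|\,dx\le C|c|$ for all $c\in\mathbb R$.
- **(A3)** $p\to\infty$ and $p=o((n/\log n)^{1/(2(\beta-1))})$.
- **(A4)** The density $K$ has mean zero and a finite $s$th absolute moment, and $\int|K(x+c)-K(x)|\,dx\le C|c|$ for all $c\in\mathbb R$. Further, $h\to0$ and, for some $\vartheta\in\mathbb N$ with $\vartheta<\beta-1$,
$$h^{-1}\max\{p^{-\vartheta^2/(\vartheta+1)},\ p(\log(n)/n)^{1/2}\}=O(1).$$
- **(A5)** The classes $\mathcal C^{d_1}$ and $\mathcal D^{d_2}$ satisfy (3.1) with $(\lambda_1,Q_1)$ and $(\lambda_2,Q_2)$ respectively, where $Q_i$ is the law of $(X_1,\dots,X_{d_i})$.

**Theorem 3.1.** *Assume (A1)–(A4) and let $0<\gamma<(\beta-1)/3$. Then w.h.p.*

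$$\alpha^*(k;d)\le C\sum_{t=k}^{k+d-1}t^{-\gamma}\qquad\text{for all }k,d\in\mathbb N.$$

*In particular, if $\beta>4$ and $1<\gamma<(\beta-1)/3$, then w.h.p. $\alpha^*(k)\le Ck^{1-\gamma}$ for all $k\in\mathbb N$.*

For geometrically decaying coefficients we use the following variants. The first two are as in BB, and the third is weaker than the corresponding condition there.

- **(A1′)** The process satisfies (1.1) and (1.2) and, for some $\kappa>0$, $\sum_j|\phi_j|(1+\kappa)^j<\infty$ and $\Phi$ is bounded away from zero on $|z|\le1+\kappa$.
- **(A3′)** $p/\log n\to c_p\in(0,\infty)$.
- **(A4′)** $K$ is as in (A4), $h\to0$ and $h^{-1}=O(n^{1/2})$.

**Theorem 3.2.** *Assume (A1′), (A2), (A3′) and (A4′), and let $0<\tilde\kappa<\min\{\kappa,\exp(1/(2c_p))-1\}$. Then w.h.p. $\alpha^*(k;d)\le C(1+\tilde\kappa)^{-k/5}$ for all $k,d\in\mathbb N$. The same bound therefore holds for $\alpha^*(k)$.*

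The two mixing theorems of BB follow.

**Corollary 3.1 (Theorems 3.2 and 3.4 of BB).** *Assume (A5), and put*

$$\lambda=\min\{\lambda_1,\lambda_2\},\qquad\ell=\frac{s\lambda}{s(1+2\lambda+d_1+d_2)+d_1+d_2}.$$

(i) *Under (A1)–(A4),*

$$\mathbb P[\nu^*(k;\mathcal C^{d_1},\mathcal D^{d_2})\le Ck^{-\gamma^*\ell}\ \ \forall k\in\mathbb N]\to1\qquad(n\to\infty),$$

*where $\gamma^*=(s\lfloor\beta\rfloor-s-2)/(s+1)$ for $\beta\notin\mathbb N$ and $\gamma^*=(s\beta-s-3)/(s+1)$ for $\beta\in\mathbb N$.*

(ii) *Under the assumptions of Theorem 3.2 above, the same holds with the bound $C(1+\tilde\kappa)^{-k\ell s/(s+1)}$.*

The proofs are given in Section 4.

**Remark 3.1.** For $\lambda\le1$ the exponent $\gamma^*\ell$ is less than $(\beta-1)/5$, and it tends to zero as the dimensions grow. The exponent in Theorem 3.1 depends on neither the dimensions nor the function classes. For $\beta\le4$ we obtain decay for every fixed window length $d$, which is all that $\nu$-mixing requires, but we do not decide whether strong-mixing holds uniformly in $n$.

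## 4. Proofs

Given the past, the bootstrap process from time $k$ onwards is a fixed function of independent innovations, which the past translates by small amounts. Two things must therefore be controlled: the size of the translations (Lemma 4.2), and the effect of a translation on $\hat f$ (Lemma 4.3). They are combined in Lemma 4.4.

Since (A1′) implies (A1), (A3′) implies (A3), and (A4) implies (A4′), *we assume (A1)–(A3) and (A4′) in all four lemmas*. In particular $p^2=o(n)$. We write $\|\cdot\|_q$ for the norms of both $\ell_q$ and $L_q(\mathbb R)$, and put

$$r_m=\Big(\sum_{j>m}\phi_j^2\Big)^{1/2}=O(m^{1/2-\beta}),\qquad\tau_t=\Big(\sum_{j\ge t}\hat\psi_j^2\Big)^{1/2}.$$

We begin with two preliminary results on the fitted filter. The first is a standard estimate of the kind found in Berk (1974).

**Lemma 4.1.** $\|\hat\phi-\phi\|_2=O_P((p/n)^{1/2}+r_p)$.

**Proof.** We may take $\mu_X=0$. Let $R$ be the autocovariance function of $\{X_t\}$ and $\kappa_4$ the fourth cumulant of $\varepsilon_t$. Expanding (1.1), with $\psi_i=0$ for $i<0$, gives

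$$\operatorname{cov}(X_0X_j,X_tX_{t+j})=R(t)^2+R(t+j)R(t-j)+\kappa_4\sum_i\psi_i\psi_{i+j}\psi_{i+t}\psi_{i+t+j}.$$

By the Cauchy–Schwarz inequality, the sum over $t$ of the absolute values is bounded uniformly in $j$. So for $0\le j\le p$, the estimate $n^{-1}\sum_{t=1}^{n-j}X_tX_{t+j}$ of $R(j)$ has variance at most $C/n$, and its bias is at most $R(0)p/n=o(n^{-1/2})$. Centring at $\bar X$ changes it by at most $3|\bar X|\,n^{-1}\sum_{t=1}^n|X_t|=O_P(n^{-1/2})$. Hence

$$\Delta:=\Big(\sum_{|j|\le p}(\hat R(j)-R(j))^2\Big)^{1/2}=O_P((p/n)^{1/2}).$$

Let $\Gamma=(R(i-j))_{i,j=0}^p$. Each column of $\Gamma-\hat\Gamma$ has length at most $\Delta$, so $\|(\Gamma-\hat\Gamma)x\|_2\le\Delta\|x\|_1$.

By (A1) the spectral density of $\{X_t\}$ is bounded away from zero and infinity. Thus $\operatorname{var}(\sum_jx_jX_{-j})$ lies between $C^{-1}\|x\|_2^2$ and $C\|x\|_2^2$. Put $\phi^{(p)}=(\phi_0,\dots,\phi_p)'$. If $x_0=0$, then $\varepsilon_0$ is independent of $\sum_jx_jX_{-j}$, and so

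$$|x'\Gamma\phi^{(p)}|=\Big|\operatorname{cov}\Big(\sum_{j=1}^px_jX_{-j},\ \varepsilon_0-\sum_{j>p}\phi_jX_{-j}\Big)\Big|\le C\|x\|_2r_p.$$

Now let $u=\hat\phi-\phi^{(p)}$. Then $u_0=0$, so $u'\hat\Gamma\hat\phi=0$, and

$$C^{-1}\|u\|_2^2\le u'\Gamma u=u'(\Gamma-\hat\Gamma)\hat\phi-u'\Gamma\phi^{(p)}\le\|u\|_2\{\Delta(\|\phi\|_1+p^{1/2}\|u\|_2)+Cr_p\}.$$

Since $\Delta p^{1/2}=o_P(1)$, we get $\|u\|_2\le C(\Delta+r_p)$ w.h.p. Finally, $\|\hat\phi-\phi\|_2\le\|u\|_2+r_p$. $\square$

By (A3) we have $n^{-1/2}=o(p^{1-\beta})$. Since $\beta\ge2$, Lemma 4.1 gives

$$\|\hat\phi-\phi\|_2=o_P(p^{3/2-\beta}),\qquad\|\hat\phi-\phi\|_1\le p^{1/2}\|\hat\phi-\phi\|_2+\sum_{j>p}|\phi_j|=o_P(1). \tag{4.1}$$

Minkowski's inequality yields $\sum_t\hat\varepsilon_t^2\le n\hat R(0)\|\hat\phi\|_1^2$, and smoothing adds $h^2\int x^2K(x)\,dx$ to the variance. Thus w.h.p.

$$\|\hat\phi\|_1\le C,\qquad N^{-1}\sum_{t=p+1}^n\hat\varepsilon_t^2\le C,\qquad E^*|\varepsilon_t^*|^2\le C. \tag{4.2}$$

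Kreiss *et al.* (2011, Lemma 2.3) exploit a zero-free disc of radius $1+1/p$ for the autoregressive polynomial of order $p$. We apply this idea to the truncations of $\hat\Phi$.

**Lemma 4.2.** *There is a non-random $m_0\in\mathbb N$ such that w.h.p. $\hat\Phi$ has no zeros in $|z|\le1$ and*

$$\tau_t\le C\big(e^{-t/m}+m^{3/2-\beta}1_{[m<p]}\big)\qquad\text{for all integers }t\ge0,\ m\ge m_0.$$

**Proof.** Let $2b=\min_{|z|\le1}|\Phi(z)|$ and $\hat\Phi_m(z)=\sum_{j\le m}\hat\phi_jz^j$. Since $e^x-1\le2x$ on $[0,1]$, we have for $|z|\le1$

$$|\hat\Phi_m(e^{1/m}z)-\Phi(z)|\le e\|\hat\phi-\phi\|_1+2\sum_j|\phi_j|\min\{1,j/m\}.$$

The last sum tends to zero as $m\to\infty$. By (4.1) there is thus an $m_0$ such that w.h.p., for all $m\ge m_0$, $|\hat\Phi_m|\ge b$ on the disc $|z|\le e^{1/m}$. This includes $\hat\Phi$, which equals $\hat\Phi_m$ for $m\ge p$.

Write $1/\hat\Phi_m(z)=\sum_jw_jz^j$. Parseval's identity on $|z|=e^{1/m}$ gives $\sum_jw_j^2e^{2j/m}\le b^{-2}$. On $|z|=1$ it gives $\|\hat\psi-w\|_2\le b^{-2}(\sum_{j>m}\hat\phi_j^2)^{1/2}$. Therefore

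$$\tau_t\le b^{-1}e^{-t/m}+b^{-2}\Big(\sum_{j>m}\hat\phi_j^2\Big)^{1/2}.$$

The last square root vanishes if $m\ge p$. For $m<p$ it is at most $r_m+\|\hat\phi-\phi\|_2\le Cm^{3/2-\beta}$, by (4.1). $\square$

### 4.1. Translations of the estimated density

Put $D(c)=\int|\hat f(x+c)-\hat f(x)|\,dx$. This quantity is unchanged when $\hat f$ is centred. The next lemma is the key step.

Its proof uses two familiar devices. One is the reduction of an $L_1$ error to cell counts, as in Devroye (1983). The other is a bound uniform in the fitted parameter, as is customary for residual empirical processes; see Mammen (1996). Convergence rates for residual-based kernel estimates in linear processes are given in Schick and Wefelmeyer (2007). Our task is easier, because $\hat f$ need only be close to *some mixture of translates* of $f$.

**Lemma 4.3.** *W.h.p., $D(c)\le C\min\{|c|+n^{-1/6},\ |c|/h\}$ for all $c\in\mathbb R$.*

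**Proof.** The bound $C|c|/h$ holds for $K_h$, and hence for $\hat f$, which is a mixture of translates of $K_h$. In the same way, the bound $C|c|$ of (A2) holds for every mixture of translates of $f$. It therefore suffices to find such a mixture within $L_1$ distance $Cn^{-1/6}$ of $\hat f$.

For non-random $a\in\mathbb R^{p+1}$ and $p<t\le n$, let

$$e_t(a)=X_t+a_0+\sum_{j=1}^pa_jX_{t-j}.$$

Given $\mathcal F_{t-1}=\sigma(\varepsilon_i;i<t)$, the density of $e_t(a)$ is a translate of $f$. Define

$$P_a(A)=N^{-1}\sum_{t=p+1}^n1_{[e_t(a)\in A]},\qquad M_a(A)=N^{-1}\sum_{t=p+1}^n\mathbb P[e_t(a)\in A\mid\mathcal F_{t-1}].$$

Then $M_a$, and with it the convolution $M_a\star K_h$, is a mixture of translates of $f$.

The Azuma–Hoeffding inequality (Azuma 1967) says that an average of $N$ martingale differences, each bounded by one in absolute value, exceeds $x$ in absolute value with probability at most $2\exp(-Nx^2/2)$. So for $N\ge n/2$, and fixed $a$ and $A$, the inequality

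$$|P_a(A)-M_a(A)|\le2n^{-1/6} \tag{4.3}$$

fails with probability at most $2\exp(-n^{2/3})$.

Divide $\mathbb R$ into $L=\lceil n^{2/3}\rceil$ intervals, called cells, on each of which $\arctan$ increases by $\pi/L$. There are $2^L$ unions of cells. The grid $G=(n^{-2}\mathbb Z\cap[-n,n])^{p+1}$ has $\exp(O(n^{1/2}\log n))$ points. Since $\log2<1$, w.h.p. (4.3) holds simultaneously for all $a\in G$ and all unions of cells $A$.

The residuals are $\hat\varepsilon_t=e_t(\hat a)$ with $\hat a=(-\bar X\sum_j\hat\phi_j,\hat\phi_1,\dots,\hat\phi_p)$. Let $a$ be a point of $G$ nearest to $\hat a$. By (4.2), w.h.p. $\hat a\in[-n,n]^{p+1}$ and

$$\max_t|e_t(a)-\hat\varepsilon_t|\le n^{-2}\Big(1+\sum_{i=1}^n|X_i|\Big)\le C/n.$$

Consequently $\|\hat f-P_a\star K_h\|_1\le C/(nh)\le Cn^{-1/2}$ and $\int y^2\,dP_a(y)\le C$.

It remains to compare $P_a\star K_h$ with $M_a\star K_h$. Within distance one of $y$, the derivative of $\arctan$ is at least $1/(3(1+y^2))$. So if $y$ and $y'$ lie in the same cell, then $\min\{1,|y-y'|\}\le3\pi(1+y^2)/L$, and

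$$\|K_h(\cdot-y)-K_h(\cdot-y')\|_1\le\min\{2,C|y-y'|/h\}\le\frac{C(1+y^2)}{Lh}\le C(1+y^2)n^{-1/6}.$$

Hold the data fixed. By (4.3), the distributions which $P_a$ and $M_a$ induce on the cells differ by at most $2n^{-1/6}$ in total variation. We can thus couple $Y\sim P_a$ and $Y'\sim M_a$ so that they lie in different cells with probability at most $2n^{-1/6}$. Taking expectations over this coupling,

$$\|P_a\star K_h-M_a\star K_h\|_1\le E\|K_h(\cdot-Y)-K_h(\cdot-Y')\|_1\le4n^{-1/6}+C(1+EY^2)n^{-1/6}\le Cn^{-1/6}.\qquad\square$$

### 4.2. From translations to mixing coefficients

Absorbing the past into translations of the future innovations is the classical route to mixing for linear processes; see Gorodetskii (1977) and Pham and Tran (1985). The second bound in the next lemma plays the role of Lemma 5.3 of BB.

**Lemma 4.4.** *W.h.p., for all $k,d\in\mathbb N$ and with $T=\sum_{t=k}^{k+d-1}\tau_t$,*

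$$\alpha^*(k;d)\le C\min\big\{T+\min(d,p)\,n^{-1/6},\ T/h\big\}.$$

**Proof.** Let $\mathcal G=\sigma(\varepsilon_i^*;i\le0)$. For $t\ge1$ put

$$V_t=E^*[X_t^*-\bar X\mid\mathcal G]=\sum_{j\ge t}\hat\psi_j\varepsilon^*_{t-j}.$$

By (4.2), $E^*|V_t|\le C\tau_t$. Define $\mathcal G$-measurable variables by $S_t=0$ for $t<k$ and $S_t=\sum_{j=0}^{t-k}\hat\phi_jV_{t-j}$ for $t\ge k$. Then

$$\sum_{t=k}^{k+d-1}E^*|S_t|\le C\|\hat\phi\|_1T\le CT,\qquad S_t=E^*[\varepsilon_t^*\mid\mathcal G]=0\quad\text{for }t\ge k+p, \tag{4.4}$$

where the second statement follows from (2.1). Since the filters $\hat\phi$ and $\hat\psi$ are inverse to each other, $V_t=\sum_{j=0}^{t-k}\hat\psi_jS_{t-j}$ for $t\ge k$. In other words,

$$X_t^*-\bar X=\sum_{j=0}^{t-1}\hat\psi_j(\varepsilon^*_{t-j}+S_{t-j}),\qquad t\ge k.$$

Hence, for $|g|\le1$, there is a fixed function $H$ with $|H|\le1$ such that

$$W:=g(X_k^*,\dots,X^*_{k+d-1})=H(\varepsilon_1^*+S_1,\dots,\varepsilon^*_{k+d-1}+S_{k+d-1}).$$

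Let $w_0=E^*[H(\varepsilon_1^*,\dots,\varepsilon^*_{k+d-1})]$. The $L_1$ distance between two product densities is at most the sum of the distances between their factors. Therefore $|E^*[W\mid\mathcal G]-w_0|\le\sum_{t=k}^{k+d-1}D(S_t)$. Every $Z$ in the definition of $\alpha^*(k;d)$ is $\mathcal G$-measurable, so

$$|\operatorname{cov}^*(Z,W)|=\big|E^*\big[(Z-E^*Z)(E^*[W\mid\mathcal G]-w_0)\big]\big|\le2\sum_{t=k}^{k+d-1}E^*D(S_t).$$

At most $\min(d,p)$ terms of this sum are non-zero. Now apply Lemma 4.3 and (4.4). $\square$

### 4.3. Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

**Proof of Theorem 3.1.** Put $\eta=3\gamma/(\beta-1)\in(0,1)$, and apply Lemma 4.2 with $m=m_0+\lfloor t^\eta\rfloor\ge t^\eta$. The term $e^{-t/m}$ decays faster than every power of $t$, and $\beta-3/2\ge(\beta-1)/3$. Hence w.h.p. $\tau_t\le Ct^{-\gamma}$ for all $t\ge1$. As in BB, we distinguish small and large lags.

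Suppose that $k^\eta<p$. Every $t$ with $k\le t<k+p$ satisfies $t\le2p^{1/\eta}$. So by (A3), for large $n$,

$$n^{-1/6}\le p^{-(\beta-1)/3}=(p^{1/\eta})^{-\gamma}\le2^\gamma t^{-\gamma}.$$

Both terms in the first bound of Lemma 4.4 are therefore at most $C\sum_{t=k}^{k+d-1}t^{-\gamma}$.

Suppose that $k^\eta\ge p$. For $t\ge k$ we then have $m\ge p$, and (A4) gives $h^{-1}\le Cp^\beta\le Ct^\beta$. Thus $\tau_t/h\le Ct^\beta e^{-t/m}\le Ct^{-\gamma}$, and the second bound of Lemma 4.4 gives the result. $\square$

**Proof of Theorem 3.2.** Put $\varrho=1+\tilde\kappa$. We have $\varrho^p=n^{c_p\log\varrho+o(1)}$ with $c_p\log\varrho<1/2$, and $r_p=O((1+\kappa)^{-p})$. By Lemma 4.1,

$$\sup_{|z|\le\varrho}|\hat\Phi(z)-\Phi(z)|\le p^{1/2}\varrho^p\|\hat\phi-\phi\|_2+\sum_{j>p}|\phi_j|\varrho^j=o_P(1).$$

So w.h.p. $|1/\hat\Phi|\le C$ on $|z|\le\varrho$, and Parseval's identity gives $\tau_t\le C\varrho^{-t}$. For large $n$ we have $pn^{-1/6}\le n^{-1/8}$. With $x=\varrho^{-k}$, Lemma 4.4 yields

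$$\alpha^*(k;d)\le C\min\{x+n^{-1/8},\ n^{1/2}x\}\le C\{x+(n^{-1/8})^{4/5}(n^{1/2}x)^{1/5}\}\le Cx^{1/5}.\qquad\square$$

**Proof of Corollary 3.1.** Let $\lambda\le1$. Since $d_1+d_2\ge2$, we have $\ell<\lambda/(3+2\lambda)\le1/5$. Also $\gamma^*<\beta-1$. By (3.2), assertion (i) follows from Theorem 3.1 with $\gamma=(\beta-1)/5$, and assertion (ii) follows from Theorem 3.2.

The case $\lambda>1$ is degenerate. Take $g\in\mathcal D^{d_2}$ and $\mathbf v\in\mathbb R^{d_2}$. Dividing $\mathbf v$ into $m$ equal steps and applying (3.1) to each, we get

$$\int|g(\mathbf x+\mathbf v)-g(\mathbf x)|\,dQ_2(\mathbf x)\le Cm(\|\mathbf v\|_2/m)^{\lambda_2}\to0\qquad(m\to\infty).$$

By Fubini's theorem there is an $\mathbf x$ with $g(\mathbf x+\mathbf v)=g(\mathbf x)$ for Lebesgue almost all $\mathbf v$. Thus $g$ is almost everywhere constant. The vector $(X_k^*,\dots,X^*_{k+d_2-1})$ has a density because, given the earlier innovations, it is an invertible affine function of $(\varepsilon_k^*,\dots,\varepsilon^*_{k+d_2-1})$. Hence $\nu^*(k;\mathcal C^{d_1},\mathcal D^{d_2})=0$ for all $k$. $\square$

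## References

Azuma, K. (1967) Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, **19**, 357–367.

Berk, K.N. (1974) Consistent autoregressive spectral estimates. *Ann. Statist.*, **2**, 489–502.

Bickel, P.J. and Bühlmann, P. (1999) A new mixing notion and functional central limit theorems for a sieve bootstrap in time series. *Bernoulli*, **5**, 413–446.

Bühlmann, P. (1995) Moving-average representation for autoregressive approximations. *Stochastic Process. Appl.*, **60**, 331–342.

Bühlmann, P. (1997) Sieve bootstrap for time series. *Bernoulli*, **3**, 123–148.

Devroye, L. (1983) The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, **11**, 896–904.

Doukhan, P. and Louhichi, S. (1999) A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.*, **84**, 313–342.

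Doukhan, P. and Neumann, M.H. (2008) The notion of $\psi$-weak dependence and its applications to bootstrapping time series. *Probab. Surv.*, **5**, 146–168.

Franke, J., Kreiss, J.-P., Mammen, E. and Neumann, M.H. (2002) Properties of the nonparametric autoregressive bootstrap. *J. Time Ser. Anal.*, **23**, 555–585.

Gorodetskii, V.V. (1977) On the strong mixing property for linear sequences. *Theory Probab. Appl.*, **22**, 411–413.

Hannan, E.J. and Kavalieris, L. (1986) Regression, autoregression models. *J. Time Ser. Anal.*, **7**, 27–49.

Kreiss, J.-P. (1992) Bootstrap procedures for AR($\infty$)-processes. In K.H. Jöckel, G. Rothe and W. Sendler (eds), *Bootstrapping and Related Techniques*, pp. 107–113. Heidelberg: Springer-Verlag.

Kreiss, J.-P., Paparoditis, E. and Politis, D.N. (2011) On the range of validity of the autoregressive sieve bootstrap. *Ann. Statist.*, **39**, 2103–2130.

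Mammen, E. (1996) Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, **24**, 307–335.

Pham, T.D. and Tran, L.T. (1985) Some mixing properties of time series models. *Stochastic Process. Appl.*, **19**, 297–303.

Schick, A. and Wefelmeyer, W. (2007) Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.*, **35**, 815–843.
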